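\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\HB}{\textsf{HB}}
\newcommand{\AHB}{\textsf{AHB}}

\begin{document}
\title{How Much Can Averaging Help the Heavy-Ball Method?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging the iterates damps the oscillations of the Heavy-Ball method (\HB). We ask whether it
also improves the worst case over smooth strongly convex functions, and we answer this for every
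stepsize and every momentum parameter in $[0,1]$. When the worst-case error of \HB{} tends to zero,
the last iterate is minimax optimal, up to a factor independent of the number of iterations $N$,
among \emph{all} rules that compute an output from the observed values and gradients. Otherwise no
rule has error $o(N^{-1/2})$, and no rule converges at all except possibly at one critical value of
the smoothness constant. The exception occurs: for $\alpha=2(1+\beta)/L$ and $\beta<\sqrt5-2$,
\HB{} does not converge, while its plain average attains the optimal order $N^{-1/2}$. The lower
bounds come from an explicit inequality that holds for every first-order method with predetermined
coefficients.
\end{abstract}

\tableofcontents

\section{Introduction}

The Heavy-Ball method \cite{polyak} is one of the standard ways to add momentum to gradient descent.
With large momentum its iterates oscillate, and a cheap remedy is to report their average. Danilova
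and Malinovsky \cite{dm} study uniform, weighted and tail averages of \HB. In their experiments a
suitable average converges faster than the last iterate. As they point out, however, their
guarantees for the averages are no better than the known guarantees for \HB.

There are reasons to expect that better guarantees exist. On quadratics, averaging can turn a
non-convergent iteration into a linearly convergent one (Remark~\ref{rem:quadratics}). Beyond
quadratics, the cycles used in \cite{gtd} to show that \HB{} does not accelerate are regular polygons
centered at the minimizer, so the uniform average converges on all of them. This leads to our
question: \textit{for which parameters does some average of the iterates have a better worst case
than \HB{} itself?}

\paragraph{Contributions.} We compare the last iterate with the best of all output rules, linear or
not. First, for any method with predetermined coefficients, we bound the error of the best rule from
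below in terms of the worst-case errors of the iterates (Theorem~\ref{thm:general}). The bound needs
no knowledge of the worst-case functions. Second, we deduce that no rule improves the linear rate of
\HB, or even gains an unbounded factor when \HB{} converges. For given $\alpha,\beta,\mu$ there is at
most one $L$ at which a rule can restore convergence (Theorem~\ref{thm:HB}). Third, we exhibit such
critical parameters and show that the uniform average is optimal there up to a constant
(Theorem~\ref{thm:edge}). Table~\ref{tab:summary} collects the results for \HB.

\subsection{Preliminaries}

We consider the problem $\min_{x\in\R^n}f(x)$. Norms are Euclidean and $x_*$ denotes a minimizer.
The class $\cF_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient,
in all finite dimensions. Unless stated otherwise $0<\mu<L$. We write $\varkappa=L/\mu$ and
$\ell=L-\mu$.

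\begin{definition}[Fixed-step method]
A fixed-step method is given by real numbers $\gamma_{kj}$ that do not depend on $f$. It generates
\begin{equation}\label{eq:method}
x_k=x_0-\sum_{j<k}\gamma_{kj}g_j,\qquad g_j=\nabla f(x_j).
\end{equation}
A run is \emph{admissible} if $f\in\cF_{\mu,L}$ and $\|x_0-x_*\|\le1$. With suprema over admissible
runs, put
\[
e_k=\sup\|x_k-x_*\|,\qquad e_k^+=\sup\|x_k-g_k/L-x_*\|.
\]
\end{definition}

\begin{definition}[Output rule]
An output rule is any map from transcripts $(x_k,f(x_k),g_k)_{k=0}^N$ to points $\widehat x_N$. It
may depend on $\mu$, $L$, $N$ and the method. The error of the best rule is
\[
\opt_N=\inf_{\text{rules}}\ \sup_{\text{admissible runs}}\|\widehat x_N-x_*\|.
\]
\end{definition}

Clearly $\opt_N$ is non-increasing and $\opt_N\le\min_{k\le N}e_k\le1$. Since
$\frac\mu2\|x-x_*\|^2\le f(x)-f(x_*)\le\frac L2\|x-x_*\|^2$, our bounds also translate to function
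values.

\begin{algorithm}[h]
\caption{Heavy-Ball method with an output rule}\label{alg:HB}
\begin{algorithmic}[1]
\Require $x_0$, horizon $N$, stepsize $\alpha>0$, momentum $\beta\in[0,1]$, an output rule
\State $x_{-1}=x_0$
\For{$k=0,\ldots,N-1$}
\State $x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1})$
\EndFor
\Ensure the point $\widehat x_N$ that the rule assigns to $(x_k,f(x_k),\nabla f(x_k))_{k=0}^N$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:HB} is a fixed-step method. The rule
$\overline x_N=\frac1{N+1}\sum_{k=0}^Nx_k$ gives the Averaged Heavy-Ball method (\AHB). The weighted
and tail averages of \cite{dm} are output rules too, and so are averages with signed or
data-dependent weights.

\subsection{Related work}

\paragraph{Worst case of the Heavy-Ball method.} Lessard, Recht and Packard \cite{lrp} found a
function on which \HB{} with Polyak's parameters cycles. Goujaud, Taylor and Dieuleveut \cite{gtd}
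proved that no constant parameters give a worst-case rate better than $1-O(1/\varkappa)$;
non-acceleration in dimension one is proved in \cite{foto}. Hernanz \cite{hernanz} showed that the
best rate is $1-(8+o(1))/\varkappa$. Ma and Zhang \cite{mz} treat predetermined schedules on convex
functions. These results concern the iterates themselves. Bach \cite{bach} suggests studying the
lack of acceleration in terms of Ces\`aro means.

\paragraph{Averaging and extrapolation.} Ghadimi, Feyzmahdavian and Johansson \cite{gfj} proved an
$O(1/N)$ bound in function value for \AHB{} on smooth convex functions when $\alpha<2(1-\beta)/L$.
Linear rates for weighted averages are in \cite{dm}. The closest negative result that we know is due
to Luner and Grimmer \cite{lg}: for gradient descent on smooth convex functions, with constant
stepsize at most $1/L$ or with the Teboulle--Vaisbourd schedule, convex averaging does not improve
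the worst case, while extrapolation gains a lower-order term. See also \cite{terminal}. On
quadratics, and locally on smoother functions, extrapolation does accelerate \cite{gv,sab}. The lower
bound of Drori and Taylor \cite{dt} covers all output rules, but it holds for all methods at once and
therefore has the accelerated rate. Our bound adapts to the method that produced the transcript.

\paragraph{Tools.} We use the interpolation theorem of \cite{thg} and the semidefinite duality of
performance estimation \cite{dteb}. Hiding the minimizer in an unexplored direction is standard in
lower bounds such as \cite{dt}. Doubly hyperdominant multipliers and the factorization of
multipliers come from absolute stability theory \cite{wb,zf}. Stacking time shifts of a trajectory
is used for cycles in \cite{gtd}. The step that we believe to be new is Lemma~\ref{lem:elimination},
which converts a certificate for an unknown output rule into bounds on the iterates.

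\section{Output Rules for Fixed-Step Methods}\label{sec:general}

In this section the method \eqref{eq:method} is arbitrary. We translate so that $x_*=0$ and
$f(x_*)=0$. To a triple $(x_i,g_i,f_i)$ we attach
\begin{equation}\label{eq:uvh}
u_i=g_i-\mu x_i,\qquad v_i=Lx_i-g_i,\qquad
h_i=\ell\Big(f_i-\frac\mu2\|x_i\|^2\Big)-\frac12\|u_i\|^2 .
\end{equation}
Thus $u_i+v_i=\ell x_i$, and all three quantities vanish for the index $i=*$ of the minimizer. A
finite family of triples comes from a function in $\cF_{\mu,L}$ if and only if
\begin{equation}\label{eq:Q}
Q_{ij}:=h_j-h_i+\la u_i,v_i-v_j\ra\ge0\quad\text{for all }i,j
\end{equation}
(Lemma~\ref{lem:interp}). In particular, $Q_{*j}=h_j\ge0$ and $Q_{i*}=\la u_i,v_i\ra-h_i\ge0$.

The first lemma says that a run on which $h_k$ stays positive does not determine the minimizer.

\begin{lemma}\label{lem:hide}
If some admissible run has $h_k\ge\tau>0$ for all $k\le N$, then $\opt_N^{-2}\le1+\mu L/\tau$.
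\end{lemma}

It is not enough to apply this to a run on which the method is slow. Such a run may have $h_k=0$ and
reveal $x_*$ exactly, as happens for $f(x)=Lx^2/2$ once the iterates change sign. A perturbation of
$f$ makes $h_k$ positive, but its effect on a nonlinear trajectory may grow exponentially with $k$.
We therefore pass to the dual problem.

\begin{definition}[Certificate]
A square matrix is \emph{doubly hyperdominant} if its off-diagonal entries are non-positive and its
row and column sums are non-negative. Its \emph{mass} is the sum of its entries. Such a matrix
$\mM=(M_{ij})_{i,j=0}^N$ is a \emph{certificate} if
\begin{equation}\label{eq:cert}
\sum_{i,j=0}^NM_{ij}\la u_i,v_j\ra\le\|x_0\|^2
\end{equation}
for \emph{arbitrary} vectors $x_0,g_0,\ldots,g_N$, where $x_k,u_k,v_k$ are computed from them by the
linear formulas in \eqref{eq:method} and \eqref{eq:uvh}.
\end{definition}

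\begin{lemma}\label{lem:dual}
If $\sigma>0$ and $1+\mu L\sigma<\opt_N^{-2}$, then there is a certificate of mass $\sigma$.
\end{lemma}

So an accurate output rule forces a certificate of large mass. We now apply Gaussian elimination to
the certificate, starting from its last index. Each Schur complement is a certificate for a shorter
horizon, and the mass can be large only if the iterates are accurate.

\begin{lemma}\label{lem:elimination}
Suppose that there is a certificate of mass $\sigma$. Then there are numbers
$0=\sigma_{-1}\le\sigma_0\le\dots\le\sigma_N=\sigma$ such that, with
$S_k=\sum_{j=0}^k\sqrt{\sigma_j}$, for all $0\le k\le N$
\begin{equation}\label{eq:key}
L\sigma_k\min_{j\le k}e_j^+\le2S_k,\qquad \ell(\sigma_k-\sigma_{k-1})e_k\le4S_k .
\end{equation}
\end{lemma}

Solving these recursions gives the main inequality.

\begin{theorem}\label{thm:general}
Consider any fixed-step method. Let $b>0$, $\theta\in(0,1]$ and $\Theta=\sum_{i=0}^N\theta^i$.
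\begin{enumerate}
\item[(a)] If $e_k^+\ge b\,\theta^{k-N}$ for all $k\le N$, then
$\displaystyle\opt_N^{-2}\le1+\Big(\frac{2\Theta}{\sqrt\varkappa\,b}\Big)^2$.
\item[(b)] If $e_k\ge b\,\theta^{k-N}$ for all $k\le N$, then
$\displaystyle\opt_N^{-2}\le1+\Big(\frac{4\sqrt\varkappa}{\varkappa-1}\cdot\frac{\Theta^2}{b}\Big)^2$.
\item[(c)] In all cases,
$\displaystyle\opt_N^{-2}\le1+\Big(\frac{4\sqrt\varkappa}{\varkappa-1}\sum_{k=0}^N\frac{k+1}{e_k}\Big)^2$.
\end{enumerate}
\end{theorem}

The constant $2$ in (a) cannot be lowered. For $N=0$ we have $e_0^+=1-1/\varkappa$, and (a) gives
$\opt_0\ge(\varkappa-1)/(\varkappa+1)$. A gradient step with stepsize $2/(L+\mu)$ attains this value.
Taking $\theta=1$ in (b) yields the following.

\begin{corollary}\label{cor:general}
There is $c>0$, depending only on $\varkappa$, such that every fixed-step method satisfies
\[
\frac{c}{(N+1)^2}\min_{k\le N}e_k\le\opt_N\le\min_{k\le N}e_k .
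\]
\end{corollary}

Hence the best output rule has the same exponential rate as the best iterate, whose index can be
chosen before seeing $f$. This applies to \HB{} and to gradient descent with arbitrary predetermined
schedules, and to the restarted method of \cite{dm}.

\section{Output Rules for the Heavy-Ball Method}\label{sec:HB}

From now on $e_N$ and $\opt_N$ refer to Algorithm~\ref{alg:HB}. A \emph{free trajectory} is a
sequence with arbitrary $x_0,x_1$ that obeys the \HB{} recursion for $k\ge1$, for some
$f\in\cF_{\mu,L}$. As in \cite{dm}, its state is $z_k=(x_{k+1}-x_*,\,x_k-x_*)$. Let $E_k$ be the
supremum of $\|z_k\|$ over free trajectories with $\|z_0\|\le1$. The class is invariant under the
rescaling $f\mapsto t^{-2}f(t\,\cdot)$, so $E_{k+m}\le E_kE_m$. The worst-case rate of \HB{} is
\[
\rho=\lim_{k\to\infty}E_k^{1/k}=\inf_{k\ge1}E_k^{1/k}.
\]
We write $\rho(L')$ for the same quantity on $\cF_{\mu,L'}$, with $\alpha,\beta,\mu$ unchanged. It
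is non-decreasing in $L'$.

\begin{table}[h]
\centering\small
\caption{Worst-case distance to the minimizer after $N$ iterations of \HB. Constants do not depend
on $N$. The last row assumes $N\ge\varkappa\ge2$.}\label{tab:summary}
\begin{tabular}{|l|c|c|c|}
\hline
Parameters & Last iterate & Best output rule & Theorem\\
\hline\hline
$\rho<1$ & $e_N=\rho^{N+o(N)}$ & $\asymp e_N$ & \ref{thm:HB}(i)\\
$\rho=1$ & $\ge c$ & $\ge c/\sqrt{N+1}$ & \ref{thm:HB}(ii)\\
$\rho>1$, or $\rho(L')\ge1$ for some $L'<L$ & $\ge c$ & $\ge c$ & \ref{thm:HB}(iii)\\
$\alpha L=2(1+\beta)$, $\beta<\sqrt5-2$ & $\ge1$ & $\asymp\sqrt{\varkappa/N}$, attained by \AHB
 & \ref{thm:edge}\\
\hline
\end{tabular}
\end{table}

\subsection{Lower Bounds for All Parameters}

Algorithm~\ref{alg:HB} starts at rest, whereas $\rho$ allows any initial velocity. One extra
coordinate removes this difference.

\begin{lemma}\label{lem:launch}
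Let $\beta<1$ and $\alpha\mu<2(1+\beta)$. There is $C_0=C_0(\alpha,\beta,\mu,L)$ with the following
property. Take a free trajectory in $\R^n$ with $x_*=0$, $\|z_0\|\le1$ and $\|x_k\|\le B$ for
$k\le N$, where $B\ge1$. Then there is a run $(\widetilde x_k,\widetilde g_k)$ of
Algorithm~\ref{alg:HB} on a function from $\cF_{\mu,L}$ on $\R^{n+1}$, with minimizer $0$, such that
\begin{itemize}
\item $\|\widetilde x_0\|\le C_0\sqrt B$ and $\widetilde h_0\ge1$;
\item for $1\le k\le N$, the first $n$ coordinates of $\widetilde x_k$ and $\widetilde g_k$ are
$x_k$ and $g_k$, and $\widetilde h_k\ge h_k$.
\end{itemize}
\end{lemma}

In the critical case we also need trajectories whose size is almost constant in time.

\begin{lemma}\label{lem:balanced}
Let $\rho=1$ and $\beta<1$. There are numbers $U,V\ge0$ and a sequence of free trajectories with
$x_*=0$ along which, for every fixed $k$,
\[
\|x_k\|\to1,\qquad\|u_k\|\to U,\qquad\|v_k\|\to V .
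\]
Moreover, $U>0$ if $\alpha\mu<2(1+\beta)$, and $V>0$ if $\alpha L<2(1+\beta)$.
\end{lemma}

Together with Section~\ref{sec:general}, these lemmas answer our question.

\begin{theorem}\label{thm:HB}
Let $\alpha>0$, $\beta\in[0,1]$ and $0<\mu<L$. There is $c=c(\alpha,\beta,\mu,L)>0$ such that the
following holds for all $N\ge0$.
\begin{enumerate}
\item[(i)] If $\rho<1$, then $c\max\{e_N,\rho^N\}\le\opt_N\le e_N$.
\item[(ii)] If $\rho\ge1$, then $e_N\ge c$ and $\opt_N\ge c/\sqrt{N+1}$.
\item[(iii)] If $\rho>1$, or if $\rho(L')\ge1$ for some $L'\in(\mu,L)$, then $\opt_N\ge c$.
\end{enumerate}
\end{theorem}

Since $e_N\le(2+\alpha L)E_N$, the next statement follows at once.

\begin{corollary}\label{cor:HB}
For all parameters, $\lim_{N\to\infty}\opt_N^{1/N}=\min\{1,\rho\}$. For given $\alpha,\beta,\mu$,
there is at most one $L$ for which $\opt_N\to0$ but $e_N\not\to0$.
\end{corollary}

Every lower bound on $\min\{1,\rho\}$ therefore holds for every averaged version of \HB. In
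particular, the result $\inf_{\alpha,\beta}\rho=1-(8+o(1))/\varkappa$ of \cite{hernanz} remains true,
with the same constant, when the output rule is optimized together with $\alpha$ and $\beta$.

\begin{remark}\label{rem:quadratics}
Theorem~\ref{thm:HB} fails on the class of quadratics. There the $k$-th error is a polynomial of
degree $k$ in the Hessian applied to $x_0-x_*$. So for any $\alpha,\beta$, suitable signed weights
reproduce Chebyshev's method, as in \cite{gv}. Positive weights can help as well. For $\beta=0$ and
$\alpha=2/L$, the weights $2^{-N}\binom Nk$ give the error $(1-1/\varkappa)^N$ on quadratics. On
$\cF_{\mu,L}$, no rule does better than order $N^{-1/2}$ with these parameters.
\end{remark}

\subsection{Averaged Heavy-Ball Method at the Largest Stepsize}

It remains to see that the exceptional case exists and that the order in Theorem~\ref{thm:HB}(ii) is
attained. Take $\alpha=2(1+\beta)/L$. On $f(x)=Lx^2/2$ the iterates then satisfy $|x_k|\ge|x_0|$
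(Lemma~\ref{lem:quad}). For any larger stepsize $\rho>1$, so no output rule converges.

\begin{theorem}\label{thm:edge}
Let $0\le\beta<\sqrt5-2$, $\alpha=2(1+\beta)/L$ and $\gamma=1-4\beta-\beta^2$. For every convex
$L$-smooth $f$ with a minimizer $x_*$, \AHB{} satisfies
\begin{equation}\label{eq:edge}
f(\overline x_N)-f(x_*)\le\frac{7L\|x_0-x_*\|^2}{\gamma(N+1)} .
\end{equation}
Moreover, for $\varkappa\ge2$,
\begin{equation}\label{eq:edge2}
\frac{\varkappa}{\varkappa+150(N+1)}\le\opt_N^2\le
\sup_{\text{admissible runs}}\|\overline x_N-x_*\|^2\le\frac{14\varkappa}{\gamma(N+1)} .
\end{equation}
\end{theorem}

For $\beta=0$ the iteration is nonexpansive, and convergence of the averages, without a rate, also
follows from Baillon's ergodic theorem \cite{baillon}.

\section{Conclusion}

On smooth strongly convex functions, no averaging scheme improves the worst-case linear rate of the
Heavy-Ball method. Averaging can restore convergence only at a critical value of the smoothness
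constant, and then at best with the order $N^{-1/2}$, which the uniform average attains in
Theorem~\ref{thm:edge}. This explains why the rates proved for averages in \cite{dm} could not
surpass the true worst-case rate of \HB. It does not conflict with the gains observed there on
particular problems: our hard instances depend on $N$, and their dimension may grow with $N$. The
constant in Theorem~\ref{thm:HB} is not claimed to be uniform in the parameters. Finally, restarting
from an average changes the trajectory. Such methods are covered by Theorem~\ref{thm:general} when
their schedule is predetermined, but not by Theorem~\ref{thm:HB}.

\appendix

\section{Auxiliary Results}

\begin{lemma}[Interpolation theorem of \cite{thg}]\label{lem:interp}
Let $0\le\mu<L$, let $(x_i,g_i,f_i)$ be finitely many triples, and put
$F_i=f_i-\frac\mu2\|x_i\|^2$. There is $f\in\cF_{\mu,L}$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$
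for all $i$ if and only if
\[
F_j\ge F_i+\la u_i,x_j-x_i\ra+\frac1{2\ell}\|u_j-u_i\|^2\quad\text{for all }i,j.
\]
\end{lemma}

Multiplying by $\ell$ and substituting $\ell x=u+v$ turns this inequality into \eqref{eq:Q}. When
$x_*=0$, we get $\la u_i,v_i\ra=Q_{i*}+Q_{*i}\ge0$, and hence
\begin{equation}\label{eq:uvbound}
\|u_i\|\le\ell\|x_i\|,\qquad\|v_i\|\le\ell\|x_i\|.
\end{equation}
For any square matrix $\mM$ with row sums $r_i$ and column sums $c_j$,
\begin{equation}\label{eq:ZF}
\sum_{i,j}M_{ij}\la u_i,v_j\ra=\sum_{i\ne j}(-M_{ij})Q_{ij}+\sum_ir_iQ_{i*}+\sum_jc_jQ_{*j}.
\end{equation}
Indeed, the inner products agree, and the coefficient of $h_k$ on the right is
$(M_{kk}-c_k)-(M_{kk}-r_k)-r_k+c_k=0$. If $\mM$ is doubly hyperdominant, the left side is therefore
non-negative on every run. This is the classical multiplier inequality \cite{wb,zf}.

\begin{lemma}\label{lem:quad}
Let $p_k=p_k(\lambda)$ be the iterates of Algorithm~\ref{alg:HB} on $f(x)=\lambda x^2/2$ with
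$x_0=1$, where $\lambda\in[\mu,L]$. Put $p_*=0$ and $\omega=(\lambda-\mu)(L-\lambda)/2$.
\begin{enumerate}
\item[(a)] On this run $h_k=\omega p_k^2$ and $Q_{ij}=\omega(p_i-p_j)^2$.
\item[(b)] Both roots of $\zeta^2-(1+\beta-\alpha\lambda)\zeta+\beta$ lie in the open unit disc if
and only if $\beta<1$ and $\alpha\lambda<2(1+\beta)$.
\item[(c)] If $r>0$ and $2(1+\beta)-\alpha\lambda=(1-r)(1-\beta/r)$, then $|p_k|\ge r^k$ for all
$k\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is a substitution, and (b) is the stability criterion for a real quadratic polynomial. In
(c) we have $1+\beta-\alpha\lambda=-(r+\beta/r)$. So $\pi_k=(-1)^kp_k$ satisfies
$\pi_{k+1}-r\pi_k=\frac\beta r(\pi_k-r\pi_{k-1})$. Since $\pi_0=1$ and $\pi_{-1}=-1$, induction gives
$\pi_{k+1}\ge r\pi_k$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:general}}

\subsection{Proof of Lemma~\ref{lem:hide}}

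Add a new coordinate with unit vector $\xi$, and let $\varepsilon^2=\tau/(\mu L)$. Keep the triples
with indices $0,\ldots,N$. Replace the triple with index $*$ by one with point $\pm\varepsilon\xi$,
gradient $0$, and the function value for which $h_*=0$. Now $u_*=\mp\mu\varepsilon\xi$ and
$v_*=\pm L\varepsilon\xi$ are orthogonal to all other vectors. Hence $Q_{i*}$ is unchanged, and
$Q_{*j}=h_j-\mu L\varepsilon^2\ge0$.

By Lemma~\ref{lem:interp} there are $f_+,f_-\in\cF_{\mu,L}$, with minimizers $\pm\varepsilon\xi$, on
which the method produces the same transcript. Any output is at distance at least $\varepsilon$ from
one of the two minimizers. Both initial distances are at most $\sqrt{1+\varepsilon^2}$. Rescaling by
this factor gives $\opt_N\ge\varepsilon/\sqrt{1+\varepsilon^2}$, which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

Let $\tau=1/\sigma$. Take as variables the Gram matrix $\mathbf G\succeq0$ of $x_0,g_0,\ldots,g_N$
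and the vector $h\in\R^{N+1}$. Consider the affine functions
\begin{equation}\label{eq:system}
Q_{ij}\ \ (i\ne j),\qquad Q_{i*},\qquad h_j-\tau,\qquad1-\|x_0\|^2\qquad(0\le i,j\le N).
\end{equation}
They cannot all be non-negative. Otherwise Lemma~\ref{lem:interp} would give an admissible run with
$h_k\ge\tau$, and Lemma~\ref{lem:hide} would contradict the assumption on $\sigma$.

The set on which all functions \eqref{eq:system} are at least $-1$ is compact. Indeed, on this set
$\|x_0\|^2\le2$ and
\[
\tau-1\le h_k\le1+\la u_k,v_k\ra=1+\frac{\ell^2}4\|x_k\|^2-\Big\|g_k-\frac{L+\mu}2x_k\Big\|^2,
\]
which bounds $g_k$, $h_k$ and $x_{k+1}$ by induction on $k$. Thus for some $\eta\in(0,1)$ the
functions \eqref{eq:system} cannot all exceed $-\eta$. Their joint range is convex, so it can be
separated from the open orthant $\{y:y_i>-\eta\text{ for all }i\}$. We obtain non-negative
multipliers $\lambda_{ij},r_i,c_j,\nu$ with sum one such that, for all $\mathbf G\succeq0$ and all
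$h$,
\[
\sum_{i\ne j}\lambda_{ij}Q_{ij}+\sum_ir_iQ_{i*}+\sum_jc_j(h_j-\tau)+\nu(1-\|x_0\|^2)\le-\eta .
\]
Let $\mM$ have off-diagonal entries $-\lambda_{ij}$ and row sums $r_i$. Let $c_j'$ be its column
sums and $m$ its mass. By \eqref{eq:ZF}, the coefficient of $h_j$ above is $c_j-c_j'$, and it must
vanish. So $\mM$ is doubly hyperdominant and
\[
\sum_{i,j}M_{ij}\la u_i,v_j\ra-\nu\|x_0\|^2\le\tau m-\nu-\eta .
\]
Taking $\mathbf G=0$ gives $\tau m>\nu\ge0$. The left side is linear in $\mathbf G$ and bounded above
on a cone, so it is non-positive. Therefore $\mM/(\tau m)$ is a certificate, and its mass is
$\sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:elimination}}\label{app:elimination}

\paragraph{Step 1: elimination.} Put $\mM^{(N)}=\mM$. Suppose that $\mM^{(k)}$ is a doubly
hyperdominant matrix indexed by $0,\ldots,k$. Denote its row sums by $r_i^{(k)}$, its column sums by
$c_i^{(k)}$ and its mass by $\sigma_k$. Let $d_k=M^{(k)}_{kk}\ge0$, and for $i,j<k$ define
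\[
a_{ki}=-\frac{M^{(k)}_{ik}}{d_k},\qquad b_{kj}=-\frac{M^{(k)}_{kj}}{d_k},\qquad
M^{(k-1)}_{ij}=M^{(k)}_{ij}-d_ka_{ki}b_{kj}.
\]
If $d_k=0$, then the last row and column vanish, and we set $a_{ki}=b_{kj}=0$. The numbers
$a_{ki},b_{kj}$ are non-negative. Put $s_k=1-\sum_ia_{ki}$ and $t_k=1-\sum_jb_{kj}$. Then
$d_ks_k=c_k^{(k)}$ and $d_kt_k=r_k^{(k)}$, so
\begin{equation}\label{eq:st}
s_k,t_k\in[0,1],\qquad d_ks_k\le\sigma_k,\qquad d_kt_k\le\sigma_k .
\end{equation}
Summing the entries of $\mM^{(k-1)}$ gives
\begin{equation}\label{eq:sums}
r_i^{(k-1)}=r_i^{(k)}+a_{ki}d_kt_k,\qquad c_j^{(k-1)}=c_j^{(k)}+b_{kj}d_ks_k,\qquad
\sigma_k-\sigma_{k-1}=d_ks_kt_k .
\end{equation}
The off-diagonal entries can only decrease, so $\mM^{(k-1)}$ is again doubly hyperdominant. We
continue down to the empty matrix $\mM^{(-1)}$.

\paragraph{Step 2: the residuals are small.} Let $P_k=\sum_{i,j\le k}M^{(k)}_{ij}\la u_i,v_j\ra$,
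with $P_{-1}=0$, and let
\[
\widehat u_k=u_k-\sum_{i<k}a_{ki}u_i,\qquad\widehat v_k=v_k-\sum_{j<k}b_{kj}v_j .
\]
By construction, $P_k=P_{k-1}+d_k\la\widehat u_k,\widehat v_k\ra$. Assume that $P_k\le\|x_0\|^2$ for
arbitrary vectors $x_0,g_0,\ldots,g_k$; for $k=N$ this is \eqref{eq:cert}. Neither $P_{k-1}$ nor
$\widehat u_k+\widehat v_k$ depends on $g_k$, because $u_k+v_k=\ell x_k$. We may choose $g_k$ so that
$\widehat u_k=\widehat v_k$. It follows that, for arbitrary vectors,
\begin{equation}\label{eq:plus}
P_{k-1}+\frac{d_k}4\|\widehat u_k+\widehat v_k\|^2\le\|x_0\|^2 .
\end{equation}
In particular $P_{k-1}\le\|x_0\|^2$, so \eqref{eq:plus} holds for all $k$ by downward induction. By
polarization, \eqref{eq:plus} can also be written as
\[
P_k+\frac{d_k}4\|\widehat u_k-\widehat v_k\|^2\le\|x_0\|^2 .
\]
On an admissible run, $P_{k-1}\ge0$ and $P_k\ge0$ by \eqref{eq:ZF}. Hence
$\sqrt{d_k}\,\|\widehat u_k\pm\widehat v_k\|\le2$, and
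\begin{equation}\label{eq:residual}
\sqrt{d_k}\,\|\widehat u_k\|\le2,\qquad\sqrt{d_k}\,\|\widehat v_k\|\le2
\qquad\text{on every admissible run.}
\end{equation}

\paragraph{Step 3: summation.} Let $U_k$ and $V_k$ be the suprema of $\|u_k\|$ and $\|v_k\|$ over
admissible runs. They are finite, $V_k=Le_k^+$, and $\ell e_k\le U_k+V_k$. By \eqref{eq:residual},
$\sqrt{d_k}\,(U_k-\sum_ia_{ki}U_i)\le2$. Using \eqref{eq:sums} and \eqref{eq:st}, we get
\[
\sum_{i\le k}r_i^{(k)}U_i-\sum_{i<k}r_i^{(k-1)}U_i
=d_kt_k\Big(U_k-\sum_{i<k}a_{ki}U_i\Big)\le2\sqrt{d_k}\,t_k\le2\sqrt{\sigma_k}.
\]
The same argument applies to $V_k$ and the column sums. Summing over the steps gives
\[
\sum_{i\le k}r_i^{(k)}U_i\le2S_k,\qquad\sum_{j\le k}c_j^{(k)}V_j\le2S_k .
\]
The numbers $c_j^{(k)}$ are non-negative with sum $\sigma_k$, which proves the first inequality in
\eqref{eq:key}. Next, $\sigma_k-\sigma_{k-1}=d_ks_kt_k\le\min\{r_k^{(k)},c_k^{(k)}\}$. Keeping only
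the last term of each sum yields $(\sigma_k-\sigma_{k-1})(U_k+V_k)\le4S_k$, which proves the second.
\qed

\subsection{Proof of Theorem~\ref{thm:general}}

By Lemma~\ref{lem:dual}, if every certificate has mass at most $\overline\sigma$, then
$\opt_N^{-2}\le1+\mu L\overline\sigma$. So take a certificate of mass $\sigma>0$ and the numbers
$\sigma_k$ from Lemma~\ref{lem:elimination}. Let $m=\max_k\sqrt{\sigma_k}\,\theta^{k-N}$, attained at
$k=K$. Then $\sqrt\sigma\le m$, $\sigma_K=m^2\theta^{2(N-K)}$, and $S_k\le m\Theta\theta^{N-k}$ for
all $k$.

(a) The first inequality in \eqref{eq:key}, at $k=K$, gives
$Lm^2b\,\theta^{N-K}\le2m\Theta\theta^{N-K}$. Thus $\sqrt\sigma\le2\Theta/(Lb)$.

(b) Summing the second inequality in \eqref{eq:key} over $k\le K$ gives
\[
m^2\theta^{2(N-K)}=\sigma_K\le\frac{4m\Theta}{\ell b}\sum_{k\le K}\theta^{2(N-k)}
\le\frac{4m\Theta^2}{\ell b}\,\theta^{2(N-K)} .
\]
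Thus $\sqrt\sigma\le4\Theta^2/(\ell b)$.

(c) We have $S_k\le(k+1)\sqrt{\sigma_k}$ and
$\sigma_k-\sigma_{k-1}\ge\sqrt{\sigma_k}(\sqrt{\sigma_k}-\sqrt{\sigma_{k-1}})$. So \eqref{eq:key}
implies $\sqrt{\sigma_k}-\sqrt{\sigma_{k-1}}\le4(k+1)/(\ell e_k)$, and we sum over $k$.

It remains to use $\sqrt{\mu L}/L=1/\sqrt\varkappa$ and
$\sqrt{\mu L}/\ell=\sqrt\varkappa/(\varkappa-1)$. \qed

\section{Missing Proofs from Section~\ref{sec:HB}}

Here $c$ and $C$ denote positive constants that depend only on $\alpha,\beta,\mu,L$. They may change
from line to line.

\subsection{Proof of Lemma~\ref{lem:launch}}

For $k\ge1$, $p_k(\lambda)$ is a polynomial of degree $k$. Avoiding countably many values, choose
$\lambda\in(\mu,L)$ with $\alpha\lambda<2(1+\beta)$ and $p_k(\lambda)\ne1$ for all $k\ge1$. By
Lemma~\ref{lem:quad}(b), $p_k\to0$. Hence $\delta=\inf_{k\ge1}|p_k-1|$ lies in $(0,1]$.

In the given trajectory, replace $g_0$ by $(x_0-x_1)/\alpha$ and choose $f_0$ so that $h_0=0$. The
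modified data obey Algorithm~\ref{alg:HB}, and $\|u_0\|,\|v_0\|\le C$. Only the inequalities
\eqref{eq:Q} that involve the index $0$ can fail. For $j\in\{1,\ldots,N,*\}$, by \eqref{eq:uvbound},
\[
Q_{0j}=h_j+\la u_0,v_0-v_j\ra\ge-CB,\qquad Q_{j0}=Q_{j*}-\la u_j,v_0\ra\ge-CB .
\]
Append the coordinate $Rp_k$ to $x_k$ and $\lambda Rp_k$ to $g_k$, and add $\lambda R^2p_k^2/2$ to
$f_k$. The data still obey Algorithm~\ref{alg:HB}. By Lemma~\ref{lem:quad}(a), $h_k$ increases by
$\omega R^2p_k^2$ and $Q_{ij}$ increases by $\omega R^2(p_i-p_j)^2$. Choose $R$ so that
$\omega R^2\delta^2=(C+1)B$. Then all inequalities \eqref{eq:Q} hold, $\widetilde h_0\ge1$, and
$\|\widetilde x_0\|^2\le1+R^2\le C_0^2B$. Lemma~\ref{lem:interp} supplies the function. \qed

\subsection{Proof of Lemma~\ref{lem:balanced}}

We first show that there is no $A>1$ such that
\begin{equation}\label{eq:dichotomy}
\sum_{k=0}^J\|z_k\|^2\le A\big(\|z_0\|^2+\|z_J\|^2\big)
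\end{equation}
for all free trajectories and all $J\ge1$. Suppose that there is. Take a free trajectory with
$\|z_0\|\le1$, fix $m$, and let $T_i=\sum_{|k-m|\le i}\|z_k\|^2$ for $0\le i\le m$. A time shift of a
free trajectory is a free trajectory. So \eqref{eq:dichotomy} gives $T_i\le A(T_i-T_{i-1})$, that is,
$T_{i-1}\le(1-1/A)T_i$. Therefore
\[
E_m^2\le(1-1/A)^m\sum_{k\le2m}E_k^2 .
\]
Since $\rho=1$, the sum grows subexponentially and the right side tends to zero. This contradicts
$E_m\ge\rho^m=1$.

The left side of \eqref{eq:dichotomy} is at most $2\sum_{k<J}\|x_k\|^2+2\|z_J\|^2$. After rescaling,
we thus have a sequence of free trajectories and lengths $J$ with
\[
\sum_{k<J}\|x_k\|^2=1,\qquad\|z_0\|\to0,\qquad\|z_J\|\to0 .
\]
By \eqref{eq:uvbound}, we may pass to a subsequence along which $\sum_{k<J}\|u_k\|^2\to U^2$ and
$\sum_{k<J}\|v_k\|^2\to V^2$.

The stacked vectors $\mathbf x_k=(x_k,x_{k+1},\ldots,x_{k+J-1})$ form a free trajectory for the
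separable sum of $J$ copies of $f$, which belongs to $\cF_{\mu,L}$. For fixed $k$,
\[
\|\mathbf x_k\|^2-\|\mathbf x_0\|^2=\sum_{i<k}\big(\|x_{J+i}\|^2-\|x_i\|^2\big)\to0,
\]
because $\|x_{J+i}\|\le E_i\|z_J\|$ and $\|x_i\|\le E_i\|z_0\|$. By \eqref{eq:uvbound}, the same holds
for the stacked vectors $\mathbf u_k$ and $\mathbf v_k$. So the stacked trajectories have the
required limits.

Finally, for $k\ge1$,
\[
x_{k+1}=(1+\beta-\alpha\mu)x_k-\beta x_{k-1}-\alpha u_k
=(1+\beta-\alpha L)x_k-\beta x_{k-1}+\alpha v_k .
\]
If $\alpha\mu<2(1+\beta)$, the first expression is an exponentially stable linear recursion with
input $u$, by Lemma~\ref{lem:quad}(b). Young's convolution inequality gives
$1=\sum_{k<J}\|x_k\|^2\le C(\|z_0\|^2+\sum_{k<J}\|u_k\|^2)$, so $U>0$. If $\alpha L<2(1+\beta)$, the
second expression gives $V>0$ in the same way. \qed

\subsection{Proof of Theorem~\ref{thm:HB}}

Let $X_k\le E_k$ be the supremum of $\|x_k-x_*\|$ over free trajectories with $\|z_0\|\le1$. Time
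shifts give $X_{k+m}\le X_kE_m$. Hence
\begin{equation}\label{eq:X}
\rho^k\le E_k\le X_k+X_{k+1}\le(1+E_1)X_k,\qquad e_k\le(2+\alpha L)X_k .
\end{equation}
When Lemma~\ref{lem:launch} applies, it gives after rescaling
\begin{equation}\label{eq:eX}
e_k\ge\frac{cX_k}{\sqrt{\max_{j\le k}E_j}} .
\end{equation}

\paragraph{Case 1: $\rho<1$.} By Lemma~\ref{lem:quad}(b), $\beta<1$ and $\alpha L<2(1+\beta)$, so
\eqref{eq:eX} holds. Let $\theta=(1+\rho)/2$. Then $E_m\le C\theta^m$, and for $k\le N$
\[
e_k\ge cX_k\ge cX_N\theta^{k-N}.
\]
Theorem~\ref{thm:general}(b), with $\Theta\le1/(1-\theta)$, gives $\opt_N^{-2}\le1+C/X_N^2$. As $X_N$
is bounded, $\opt_N\ge cX_N$. Together with \eqref{eq:X}, this proves (i).

\medskip
From now on $\rho\ge1$. In Cases 2--4 we show $\opt_N\ge c$. Since $e_N\ge\opt_N$, this proves both
(ii) and (iii) in these cases.

\paragraph{Case 2: $\alpha L>2(1+\beta)$ or $\beta=1$.} By Lemmas~\ref{lem:hide}
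and~\ref{lem:quad}(a), it suffices to find $\lambda\in(\mu,L)$ with $\inf_k|p_k(\lambda)|>0$. If
$\alpha L>2(1+\beta)$, take $\lambda$ with $\alpha\lambda>2(1+\beta)$. Then Lemma~\ref{lem:quad}(c)
applies with some $r>1$.

Otherwise $\beta=1$ and $\alpha L\le4$. Writing $2\cos\varphi=2-\alpha\lambda$ with
$\varphi\in(0,\pi)$, we have $p_k=\cos((k+\frac12)\varphi)/\cos(\varphi/2)$. By density, we can
choose $\lambda\in(\mu,L)$ so that $\varphi=2\pi j/m$ with integers $j,m$ and $m$ odd. The sequence
$p_k$ is then periodic. It has no zero, since $2(2k+1)j$ is not an odd multiple of $m$.

\medskip
In the remaining cases $\beta<1$ and $\alpha\mu<\alpha L\le2(1+\beta)$, so Lemma~\ref{lem:launch}
applies.

\paragraph{Case 3: $\rho>1$.} We have $\max_{j\le k}E_j\le C\rho^{3k/2}$. By \eqref{eq:X} and
\eqref{eq:eX}, $e_k\ge c\rho^{k/4}$. Thus $\sum_k(k+1)/e_k<\infty$, and
Theorem~\ref{thm:general}(c) gives $\opt_N\ge c$.

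\paragraph{Case 4: $\rho=\rho(L')=1$ for some $L'\in(\mu,L)$.} Fix such an $L'$ and take the
trajectories of Lemma~\ref{lem:balanced} for the class $\cF_{\mu,L'}$. The vectors $u_k$ do not
depend on the smoothness constant, and $U>0$. The function $f-\frac\mu2\|\cdot\|^2$ is convex and
$(L'-\mu)$-smooth with minimum value $0$, so its value at $x_k$ is at least
$\|u_k\|^2/(2(L'-\mu))$. Computing $h_k$ with the constant $L$, we get
\[
h_k\ge\frac{L-L'}{2(L'-\mu)}\|u_k\|^2 .
\]
Given $N$, take a trajectory far enough in the sequence and scale it by $1/2$. Apply
Lemma~\ref{lem:launch} with $B=1$, and scale the result by $1/C_0$. This is an admissible run with
$h_k\ge c$ for all $k\le N$. Lemma~\ref{lem:hide} gives $\opt_N\ge c$.

\medskip
This completes (iii). It remains to prove (ii) when $\rho=1$.

\paragraph{Case 5: $\rho=1$ and $\alpha L=2(1+\beta)$.} Lemma~\ref{lem:quad}(c) with $r=1$ gives
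$e_N\ge1$. Now put
\begin{equation}\label{eq:lambdaN}
r=1-\frac1{4(N+1)},\qquad\lambda=L-\frac{(1-r)(1-\beta/r)}\alpha .
\end{equation}
For large $N$ we have $\lambda\in(\mu,L)$ and $(\lambda-\mu)(L-\lambda)\ge c/(N+1)$. Also
$|p_k|\ge r^k\ge3/4$ for $k\le N$. Lemmas~\ref{lem:quad}(a) and~\ref{lem:hide} give
$\opt_N\ge c/\sqrt{N+1}$. Small $N$ are covered because $\opt_N$ is non-increasing.

\paragraph{Case 6: $\rho=1$ and $\alpha L<2(1+\beta)$.} Lemma~\ref{lem:balanced} holds with
$U,V>0$. Fix $N$. Scale its trajectories by $1/2$, apply Lemma~\ref{lem:launch} with $B=1$, and scale
by $1/C_0$. We obtain a sequence of admissible runs. Let a prime denote deletion of the last
coordinate. For $1\le k\le N$,
\[
\|x_k'\|\to\frac1{2C_0},\qquad\|u_k'\|\to\frac U{2C_0},\qquad\|v_k'\|\to\frac V{2C_0},
\]
while $\|u_0'\|,\|v_0'\|\le\ell$. In particular, $e_N\ge c$.

Take any certificate and use the notation of Appendix~\ref{app:elimination}. Let $k\ge1$ and
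$d_k>0$. By \eqref{eq:residual},
\[
\|u_k'\|\le\sum_{1\le i<k}a_{ki}\|u_i'\|+\ell a_{k0}+\frac2{\sqrt{d_k}} .
\]
In the limit, $s_kU/(2C_0)\le\ell a_{k0}+2/\sqrt{d_k}$. The same argument applies to $v$, so
\[
s_k\le C\max\{a_{k0},d_k^{-1/2}\},\qquad t_k\le C\max\{b_{k0},d_k^{-1/2}\}.
\]
Either both maxima equal $d_k^{-1/2}$, or $s_k\le Ca_{k0}$, or $t_k\le Cb_{k0}$. In every case,
\[
\sigma_k-\sigma_{k-1}=d_ks_kt_k\le C^2+Ca_{k0}d_kt_k+Cb_{k0}d_ks_k ,
\]
and this also holds when $d_k=0$. By \eqref{eq:sums},
\[
\sum_{k=1}^Na_{k0}d_kt_k\le r_0^{(0)}=\sigma_0,\qquad\sum_{k=1}^Nb_{k0}d_ks_k\le c_0^{(0)}=\sigma_0 .
\]
Inequality \eqref{eq:plus} at $k=0$ gives $\sigma_0=d_0\le4/\ell^2$. So every certificate has mass at
most $C(N+1)$, and Lemma~\ref{lem:dual} yields $\opt_N^{-2}\le1+C(N+1)$. \qed

\subsection{Proof of Theorem~\ref{thm:edge}}

\paragraph{Upper bounds.} Normalize $L=1$, $x_*=0$ and $f(x_*)=0$. Let $R=\|x_0\|$, and note that
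$\alpha=2(1+\beta)$, $\beta<1/4$ and $0<\gamma\le1$. We use \eqref{eq:uvh} with $\mu=0$, so that
$u_k=g_k$, $v_k=x_k-g_k$ and $h_k=f(x_k)-\frac12\|g_k\|^2$. The descent lemma and \eqref{eq:Q} give
\begin{equation}\label{eq:convexfacts}
0\le f(v_k)\le h_k\le\la g_k,v_k\ra,\qquad h_{k+1}-h_k\le\la g_{k+1},v_{k+1}-v_k\ra .
\end{equation}
Put $m_k=x_k-x_{k-1}$ and $q_k=m_k+m_{k+1}$. The recursion reads
\[
\alpha g_k=\beta m_k-m_{k+1},\qquad\alpha v_k=x_{k+1}+(1+\beta)x_k+\beta x_{k-1}.
\]
Let $D_k=(1+\beta)(\|m_{k+1}\|^2-\beta\|m_k\|^2)$ and
$T_k=(1+\beta)(\|x_k\|^2-\beta\|x_{k-1}\|^2)$. Expanding both sides verifies the identities
\begin{align}
2\alpha^2\la g_{k+1},v_{k+1}-v_k\ra
&=D_k-D_{k+1}-(1-\beta)\|q_{k+1}\|^2\notag\\
&\qquad+\beta(1+\beta)\|q_k\|^2-2\beta\la q_k,q_{k+1}\ra,\label{eq:id1}\\
\alpha^2\la g_k,v_k\ra&=T_k-T_{k+1}+\beta\|q_k\|^2 .\label{eq:id2}
\end{align}

Define $\Phi_k=2\alpha^2h_k+D_k+\beta(2+\beta)\|q_k\|^2$. From \eqref{eq:convexfacts},
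\eqref{eq:id1} and $-2\la q_k,q_{k+1}\ra\le\|q_k\|^2+\|q_{k+1}\|^2$ we obtain
\[
\Phi_{k+1}\le\Phi_k-\gamma\|q_{k+1}\|^2 .
\]
By Young's inequality, $\|m_k\|^2\le\frac{2+\beta}{1+\beta}\|q_k\|^2+(2+\beta)\|m_{k+1}\|^2$. Since
$\beta(2+\beta)\le1$, this shows that $\Phi_k\ge0$. Using $m_0=0$ and $q_0=m_1=-\alpha g_0$, we
conclude that
\[
\gamma\sum_{k\ge0}\|q_k\|^2\le\Phi_0+\gamma\|q_0\|^2
=\alpha^2\big(2f(x_0)+(1-\beta)\|g_0\|^2\big)\le2\alpha^2R^2 .
\]

Now sum \eqref{eq:id2} and use \eqref{eq:convexfacts}. For every $N\ge0$,
\[
\alpha^2\sum_{k=0}^Nh_k+T_{N+1}\le(1-\beta^2)R^2+\frac{2\beta\alpha^2R^2}\gamma
\le A:=\frac{\alpha^2R^2}\gamma .
\]
In particular $T_k\le A$ for all $k$, and induction gives $\|x_k\|^2\le A/(1-\beta^2)$. Therefore
$-T_{N+1}\le\beta A/(1-\beta)\le A/3$ and $\sum_{k\le N}h_k\le4R^2/(3\gamma)$. By Jensen's inequality,
the mean $\overline v_N$ of $v_0,\ldots,v_N$ satisfies
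\[
f(\overline v_N)\le\frac{4R^2}{3\gamma(N+1)} .
\]
Next,
$\alpha(N+1)(\overline x_N-\overline v_N)=\alpha\sum_{k\le N}g_k=(1-\beta)x_0+\beta x_N-x_{N+1}$, so
\[
\|\overline x_N-\overline v_N\|^2\le\frac{4A}{\alpha^2(1-\beta^2)(N+1)^2}
\le\frac{64R^2}{15\gamma(N+1)^2}.
\]
Smoothness and $\|\nabla f\|^2\le2f$ give
$f(\overline x_N)\le2f(\overline v_N)+\|\overline x_N-\overline v_N\|^2$. As
$\frac83+\frac{64}{15}<7$, this proves \eqref{eq:edge}. Strong convexity then gives the last
inequality in \eqref{eq:edge2}. The middle one holds by definition.

\paragraph{Lower bound.} Return to general $L$ and take $r,\lambda$ from \eqref{eq:lambdaN}. Since
$r\ge3/4$, $\beta<1/4$ and $\varkappa\ge2$, we have
\[
\frac L{15(N+1)}\le L-\lambda\le\frac L8,\qquad\lambda-\mu\ge\frac{3L}8,\qquad
|p_k|\ge\frac34\quad(k\le N).
\]
By Lemma~\ref{lem:quad}(a),
$h_k\ge\frac12\cdot\frac38\cdot\frac1{15}\cdot\frac9{16}\cdot\frac{L^2}{N+1}\ge\frac{L^2}{150(N+1)}$.
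Lemma~\ref{lem:hide} gives $\opt_N^{-2}\le1+150(N+1)/\varkappa$, which is the first inequality in
\eqref{eq:edge2}. \qed

\end{document}
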